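# Beyond the Worst Compressor: Lower Bounds and Optimal Algorithms under Worker-Dependent Communication Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Huang, Chen, Yin and Yuan showed that compression multiplies the deterministic part of the round complexity of distributed stochastic optimization by $1/\delta$ or $1+\omega$, up to logarithms. Suppose that worker $i$ has its own compression level $\tau_i=1/\delta_i$ or $1+\omega_i$, with $\tau_1\ge\dots\ge\tau_n$. Their upper bounds then pay for $\tau_1$, while their lower bounds certify only $\tau_n$.

We prove upper and lower bounds for every such profile, allowing arbitrary dependence between the compressors. For convex problems and unbiased sparsifiers, the optimal multiplier is $\max_i\tau_i\sqrt{i/n}$, up to a universal constant and at every noise level. Contractive compressors can be strictly harder: for linear-span algorithms with exact gradients, the optimal multiplier is $(\frac1n\sum_i\tau_i^2)^{1/2}$. For non-convex problems we attain $\frac1n(\sum_{i,j}\min\{\tau_i,\tau_j\}^2)^{1/2}$, which is at most the mean level and within $O(\sqrt{\ln n})$ of our lower bound. In the last two results, gradient noise costs at most a factor $O(\ln n)$. The gain over $\tau_1$ reaches order $\sqrt n$ for convex problems and order $n$ for non-convex problems.

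## 1 Introduction

Compression shortens the messages that workers send to a server, at the price of more rounds. He et al. [1] determined this price for $\omega$-unbiased and $\delta$-contractive compressors, on strongly-convex, generally-convex and non-convex objectives. The statistical term of the complexity is unchanged, and the deterministic term is multiplied by $1+\omega$ or $1/\delta$. Their algorithm NEOLITHIC attains these bounds up to logarithmic factors.

Their model gives each worker its own compressor, but describes all compressors by one parameter. If a single worker on a poor link compresses a thousand times more than the others, the deterministic term of the guarantee grows a thousandfold. That worker cannot be dropped, because it holds part of the objective. This raises two questions:

- *Which function of the individual compression levels determines the complexity?*
- *Is that function the same for all objective classes and compressor types?*

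Write $\tau_i=1/\delta_i$ or $\tau_i=1+\omega_i$, and order the workers so that $\tau_1\ge\dots\ge\tau_n\ge1$. Our answers involve four quantities:

$$
w_1=\max_i\frac in\,\tau_i,\qquad \Lambda_1=\frac1n\Big(\sum_{i,j}\min\{\tau_i,\tau_j\}^2\Big)^{1/2},\qquad
w_2=\max_i\sqrt{\frac in}\,\tau_i,\qquad \Lambda_2=\Big(\frac1n\sum_i\tau_i^2\Big)^{1/2}.
$$

All four equal $\tau$ when every $\tau_i=\tau$. Using $\Lambda_1^2=n^{-2}\sum_i(2i-1)\tau_i^2$ and $\sum_{i\le n}1/i\le\ln(en)$, one checks that

$$
w_p\le\Lambda_p\le\sqrt{2\ln(en)}\,w_p\quad(p=1,2),\qquad \Lambda_1\le\frac1n\sum_i\tau_i\le\Lambda_2\le\tau_1. \tag{1}
$$

**Table 1.** The factor multiplying the uncompressed deterministic complexity. Here $\ell=1$ for exact gradients and $\ell=\ln(en)$ otherwise. Additive terms are given in the theorems.

| | Convex, sparsifiers | Convex, contractive | Non-convex |
|---|---|---|---|
| Lower bound of [1] | $\Omega(\tau_n)$ | $\Omega(\tau_n)$ | $\Omega(\tau_n)$ |
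| NEOLITHIC [1] | $\tilde O(\tau_1)$ | $\tilde O(\tau_1)$ | $\tilde O(\tau_1)$ |
| **Our lower bound, zero-respecting** | $\Omega(w_2)$ | $\Omega(w_2)$ | $\Omega(w_1)$ |
| **Our lower bound, linear-span** | $\Omega(w_2)$ | $\Omega(\Lambda_2)$ | $\Omega(w_1)$ |
| **Our upper bound** | $O(w_2)$ | $O(\ell\Lambda_2)$ | $O(\ell\Lambda_1)$ |

### 1.1 Main Results

- **Lower bounds.** We prove bounds for every profile in all six settings of [1] (Theorem 1). For contractive compressors and linear-span algorithms, a construction that uses all compression levels at once gives a larger bound (Theorem 2).
- **Upper bounds.** In all six settings we replace $\tau_1$ by $\ell\Lambda_2$ or $\ell\Lambda_1$, with no assumption beyond those of [1] (Theorems 3–5). For unbiased sparsifiers and convex objectives we attain $w_2$, with no logarithmic factor.
- **A separation.** For $\tau_i=\sqrt{n/i}$ and exact gradients, the optimal multiplier of linear-span algorithms on convex problems is $\Theta(1)$ with sparsifiers and $\Theta(\sqrt{\ln n})$ with contractive compressors. The bound of [1] is $\tilde O(\sqrt n)$ for both.

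### 1.2 Related Work

**Error compensation.** Error feedback [3] and gradient-difference compression [4, 5] underlie the methods for stochastic gradients and heterogeneous data in [6, 7]. ADEF [8] combines both devices with acceleration. Its deterministic term is $\delta^{-2}\sqrt{L\Delta_x/\epsilon}$. Online convex problems are treated in [10]. These results use a common compression parameter. So does [9], which improves EF21 by averaging the *smoothness* constants. Our tracking module combines the devices of [8] with the multi-step compression of [1, 2].

**Independent compressors.** Independent unbiased compressors allow faster rates [11, 12]. Under independence, [13] studies worker-specific sparsifiers, and [14] studies unequal link speeds with a common data distribution. Like [1], we assume no independence between compressors.

**Several time scales.** Accelerated gradient sliding [15] queries two components at different frequencies. Zhang and Jaillet [16] update the dual blocks of a primal–dual method with different periods, and obtain rates depending on averages of these periods. They treat non-smooth objectives without compression. The mixture of proximal terms in Section 4.3 adapts their idea. The query points in Section 4.2 are those of MiG [18], a simplification of Katyusha [17], with a separate epoch length for each worker. The growth of the weights there follows Varag [19]. We restart as in [24, 1].

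**Lower bounds.** We use the chain functions of [20, 22, 23] and their splitting into odd and even links [21, 1]. Theorem 1 adapts the argument of [1] to a subset of the workers. Theorem 2 needs a different function and a different compressor.

## 2 Problem and Assumptions

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $n\ge2$ and worker $i$ holds $f_i$. Algorithms start at the origin.

### 2.1 Problem Setup

**Function class.** Each $f_i$ is $L$-smooth. In the non-convex scenario, $f(0)-\inf f\le\Delta_f$. In the convex scenarios, each $f_i$ is $\mu$-strongly convex and $f$ has a minimizer with $\|x^\star\|^2\le\Delta_x$. The generally-convex scenario is $\mu=0$. For $\mu>0$, put $\kappa=L/\mu$.

Let $\Gamma=\sqrt{L\Delta_f}$ in the non-convex scenario and $\Gamma=L\sqrt{\Delta_x}$ otherwise. Let $\zeta\ge2n$ satisfy $\max_i\|\nabla f_i(0)\|\le\zeta\Gamma$. This parameter enters only through an additive warm-up cost

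$$T_0=\tau_1\ln\zeta .$$

The bounds of [1] hide logarithms of $G^\star=\inf f-\frac1n\sum_i\inf f_i$. Since $\|\nabla f_i(0)\|^2\le2Ln(G^\star+f(0)-\inf f)$, the factor $\ln\zeta$ is of the same kind.

**Gradient oracle class.** Each oracle call uses fresh independent randomness. It returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$. We set $\ell=1$ if $\sigma=0$, and $\ell=\ln(en)$ otherwise.

**Compressor class.** We consider three classes.

- *Contractive* ($\mathcal C$): $\mathbb E\|C_i(v)-v\|^2\le(1-1/\tau_i)\|v\|^2$.
- *Unbiased* ($\mathcal U$): $\mathbb EC_i(v)=v$ and $\mathbb E\|C_i(v)-v\|^2\le(\tau_i-1)\|v\|^2$.
- *Unbiased sparsifiers* ($\mathcal S\subset\mathcal U$): $C_i(v)=(\chi_i\odot v)/p_i$. The mask $\chi_i\in\{0,1\}^d$ does not depend on $v$, and each entry equals $1$ with probability $p_i\ge1/\tau_i$.

Compressor randomness is fresh in each round and independent of the oracles. Within a round, it may be coupled arbitrarily across workers. The class $\mathcal S$ contains rand-$k$ with shared or private seeds, random message loss, and the hard unbiased compressors of [1].

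**Algorithm class.** In one round, each worker makes at most one oracle call and sends one vector through its compressor. The server then broadcasts one uncompressed vector. A worker's *history* consists of its oracle answers, its compressor outputs and the broadcasts. The server's history consists of the compressed vectors it has received.

An algorithm is *zero-respecting* if every vector that a party queries, sends or outputs is supported on the union of the supports in that party's history. This is the class of [1]. It is *linear-span* if every such vector lies in the span of that history. Linear-span algorithms are zero-respecting. They include NEOLITHIC and all our algorithms.

### 2.2 Complexity Metric

Accuracy $\epsilon$ means $\mathbb Ef(\hat x)-f^\star\le\epsilon$ for convex problems, and $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ for non-convex problems. Let $T_\epsilon$ be the least number of rounds in which some algorithm of the given class reaches accuracy $\epsilon$ on every admissible instance, in every dimension. Algorithms may know all the parameters above.

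## 3 Lower Bounds

### 3.1 Unbiased and Contractive Compressors

**Theorem 1.** *Fix any profile and any of the classes $\mathcal S,\mathcal U,\mathcal C$. The following bounds hold for zero-respecting algorithms, even with exact gradients (proof in Appendix A.2).*

- ***Strongly-convex.*** *If $\kappa\ge2$ and $\epsilon\le\mu\Delta_x/16$, then*
$$T_\epsilon=\Omega\Big((w_2\sqrt\kappa+\tau_1)\ln\frac{\mu\Delta_x}{\epsilon}\Big).$$
- ***Generally-convex.*** *If $\epsilon\le L\Delta_x/32$, then $T_\epsilon=\Omega\big(w_2\sqrt{L\Delta_x/\epsilon}+\tau_1\big)$.*
- ***Non-convex.*** *If $\epsilon\le L\Delta_f$, then $T_\epsilon=\Omega\big(w_1L\Delta_f/\epsilon+\tau_1\big)$.*

**Influence of gradient noise.** The identity compressor belongs to every class. Hence the uncompressed case of [1, Theorem 2] also applies. In the three scenarios it gives, respectively,

$$
\Omega\Big(\frac{\sigma^2}{\mu n\epsilon}\Big),\qquad \Omega\Big(\frac{\sigma^2\Delta_x}{n\epsilon^2}\Big),\qquad\Omega\Big(\frac{\sigma^2L\Delta_f}{n\epsilon^2}\Big). \tag{2}
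$$

These hold for $\epsilon$ at most $c_\kappa\mu\Delta_x$, $cL\Delta_x$ and $cL\Delta_f$, where $c_\kappa$ depends only on $\kappa$ and $c$ is universal. In these ranges they may be added to the bounds of Theorems 1 and 2.

**Consistency with prior work.** For a constant profile, Theorem 1 and (2) give the lower bounds of [1].

### 3.2 A Larger Bound for Contractive Compressors

Theorem 1 uses only the most harmful compression level. Against linear-span algorithms, a contractive adversary can make the effects of all levels add up.

**Theorem 2.** *For the class $\mathcal C$ and linear-span algorithms, both convex bounds of Theorem 1 hold with $\Lambda_2$ in place of $w_2$ (proof in Appendix A.3).*

The proof places chains of different coarseness on the same coordinates, with a common minimizer. The compressors let the server advance by only a constant number of coordinates per round, however many chains there are.

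## 4 STRATA: Algorithms with Stratified Time Scales

Each worker receives a block length $m_i$, which is a power of two. Its block $b$ consists of the steps $(b-1)m_i+1,\dots,bm_i$. The number $T$ of steps is a multiple of $m_*=\max_im_i$. Let $I_m=\{i:m_i=m\}$ and $n_m=|I_m|$. Sums over $m$ run over the lengths that occur.

For a random vector, put $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$. For a sequence, put $\mathsf N(v_b)=(\sum_b\mathbb E\|v_b\|^2)^{1/2}$. The sum runs over $b=1,\dots,T/m$, or over $t=1,\dots,T$ if the sequence is indexed by steps.

### 4.1 Multi-Step Compression and Tracking

This module serves the classes $\mathcal C$ and $\mathcal U$. For $\mathcal U$ we use $C_i/\tau_i$, which is contractive with the same $\tau_i$.

Multi-step compression [1, 2] starts from $v^{(0)}=0$, sets $v^{(j)}=v^{(j-1)}+C_i(v-v^{(j-1)})$, and returns $\mathrm{MSC}_i(v,r)=v^{(r)}$. It takes $r$ rounds. Iterating the contraction gives

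$$\mathbb E\|\mathrm{MSC}_i(v,r)-v\|^2\le e^{-r/\tau_i}\|v\|^2. \tag{3}$$

**Warm-up.** Worker $i$ averages $m_i$ stochastic gradients at the origin into $\tilde g_i$. It then transmits $h_i=\mathrm{MSC}_i(\tilde g_i,\lceil2\tau_1\ln\zeta\rceil)$. By (3),

$$\|h_i-\tilde g_i\|_{\mathbb E}\le\Gamma+\sigma/\sqrt{m_i}. \tag{4}$$

**Tracking.** To convey vectors $p_1,p_2,\dots$ with weights $\alpha_b>0$, the worker starts from $\hat p_0=h_i$ and $e_0=0$, and computes

$$
\begin{aligned}
v_b&=\alpha_b(p_b-\hat p_{b-1})+e_{b-1},& c_b&=\mathrm{MSC}_i(v_b,m_i/2),\\
\hat p_b&=\hat p_{b-1}+c_b/\alpha_b,& e_b&=v_b-c_b .
\end{aligned}
$$

This transmission occupies the second half of block $b-1$, where block $0$ precedes step $1$. The server therefore knows $\hat p_b$ when block $b$ begins.

**Lemma 1 (Tracking property).** *Let $m_i\ge12\ell\tau_i$ and $\alpha_b\le3\alpha_{b-1}$ for $b\ge2$. Put $p_0=h_i$ and $\rho=e^{-3\ell}$. Then (proof in Appendix B.1)*

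$$\alpha_b(p_b-\hat p_b)=e_b-e_{b-1},\qquad \mathsf N(e_b)\le2\rho\,\mathsf N\big(\alpha_b(p_b-p_{b-1})\big).$$

We will use that $\rho\le1/20$ and $\rho\sigma\le\sigma/(20\sqrt n)$.

### 4.2 STRATA-S: Convex Problems with Sparsifiers

This algorithm uses each worker's messages at once, however inaccurate they are. Its inputs are a starting point $x_0=z_0$, bounds $R^2\ge\mathbb E\|x_0-x^\star\|^2$ and $F\ge\mathbb Ef(x_0)-f^\star$, a target $\epsilon\le F$, and shifts $h_i$.

Let $r=\lceil w_2\rceil$. One step takes $2r$ rounds. Let $m_i$ be the least power of two that is at least $\max\{1,\tau_i/r\}$. An *epoch* consists of $m_*$ steps. Put $A_0=R^2/F$ and $A_t=A_{t-1}+a_t$. Throughout an epoch that starts with total weight $A$, use

$$a_t=\min\Big\{\frac{A}{5m_*},\ \frac1{256}\sqrt{\frac AL},\ \frac{nr\epsilon}{102\sigma^2}\Big\}, \tag{5}$$

where the last entry is omitted if $\sigma=0$. Step $t$ is as follows.

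1. With $m=m_i$ and $b=\lceil t/m\rceil$, worker $i$ averages $r$ stochastic gradients at
$$y_{i,t}=\frac{A_{(b-1)m}\,x_{(b-1)m}+m\,a_tz_{t-1}}{A_{bm}}$$
into $\tilde g_{i,t}$.
2. It sends $\tilde g_{i,t}-h_i$ through its compressor $r$ times. Let $c_{i,t}$ be the average of the outputs.
3. The server computes $G_t=\frac1n\sum_i(h_i+c_{i,t})$ and broadcasts $z_t=z_{t-1}-a_tG_t$.
4. Both sides set $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$ and $h_i\leftarrow h_i+c_{i,t}/(1+m_i)$.

The output is $x_T$, where $T$ is the first end of an epoch with $A_T\ge4R^2/\epsilon$. This algorithm has its own warm-up, which repeats items 1–2 and the shift update with $y_{i,t}=x_0$.

### 4.3 STRATA-C: Convex Problems with General Compressors

Here one step is one round. The inputs are $x_0$, $R$, $T$ and shifts $h_i$. Let $m_i$ be the least power of two that is at least $12\ell\max\{\tau_i,\Lambda_2\}$.

The server broadcasts points $z_t$. For each length $m$, these determine

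$$
x_t=\frac1{t^2}\sum_{s=1}^t(2s-1)z_s,\qquad \alpha_{m,b}=m^2(2b-1),\qquad Z_{m,b}=\frac1{\alpha_{m,b}}\sum_{t=(b-1)m+1}^{bm}(2t-1)z_t ,
$$

with $Z_{m,0}=x_0$. The query points are $Y_{m,1}=x_0$ and

$$Y_{m,b}=\frac{(b-2)^2x_{(b-2)m}+4(b-1)Z_{m,b-2}}{b^2}\qquad(b\ge2).$$

1. In the first half of block $b-1$, worker $i\in I_m$ averages $m/2$ stochastic gradients at $Y_{m,b}$ into $p_{i,b}$. It then tracks $p_{i,b}$ with weight $\alpha_{m,b}$.
2. In step $t$, the server forms $G_t=\frac1n\sum_i\hat p_{i,\lceil t/m_i\rceil}$ and sets
$$z_t=\arg\min_z\ \langle G_t,z\rangle+\sum_m\frac{\beta_m}{2\alpha_{m,\lceil t/m\rceil}}\big\|z-Z_{m,\lceil t/m\rceil-1}\big\|^2, \tag{6}$$
where
$$\beta_m=\frac{40Ln_mm^2}{n}+\gamma_m,\qquad\gamma_m=\frac{5\sigma T^{3/2}\sqrt{n_m}}{nR}.$$

The output is $x_T$.

### 4.4 STRATA-N: Non-Convex Problems

Again one step is one round. Put

$$m_0=\max\Big\{12\ell\Lambda_1,\ \frac{2700\sigma^2}{n\epsilon}\Big\},\qquad\eta=\frac1{250Lm_0}.$$

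Let $m_i$ be the least power of two that is at least $\max\{12\ell\tau_i,m_0\}$. After the warm-up, start from $x_1=0$.

1. In step $t$, every worker queries its oracle at $x_t$. Let $s_{i,b}$ be the average of worker $i$'s answers in block $b$. For $b\le0$, put $s_{i,b}=\tilde g_i$.
2. Worker $i$ tracks $p_{i,b}=3s_{i,b-2}-2s_{i,b-3}$ with weight $1$.
3. The server sets $G_t=\frac1n\sum_i\hat p_{i,\lceil t/m_i\rceil}$ and $x_{t+1}=x_t-\eta G_t$.

The output is uniform on $\{x_1,\dots,x_T\}$. The extrapolation in item 2 makes the errors of different time scales almost orthogonal, so their squares add. This is why the rate can be better than the mean of the $\tau_i$.

## 5 Convergence Analysis

All implied constants are universal, and all counts include every compressed message.

### 5.1 Strongly-Convex Scenario

**Theorem 3.** *Let $\mu>0$ and $\epsilon\le\mu\Delta_x/2$. Accuracy $\epsilon$ is reached within the following numbers of rounds (proof in Appendix B.4).*

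- ***Sparsifiers.*** *Restarted STRATA-S needs*
$$O\Big(\frac{\sigma^2}{\mu n\epsilon}+(w_2\sqrt\kappa+\tau_1)\ln\frac{\mu\Delta_x}{\epsilon}+T_0\Big).$$
- ***Contractive or unbiased compressors.*** *Restarted STRATA-C needs*
$$O\Big(\frac{\sigma^2}{\mu n\epsilon}+\ell(\Lambda_2\sqrt\kappa+\tau_1)\ln\frac{\mu\Delta_x}{\epsilon}+T_0\Big).$$

### 5.2 Generally-Convex Scenario

**Theorem 4.** *Let $\mu=0$ and $\epsilon\le L\Delta_x$. Accuracy $\epsilon$ is reached within the following numbers of rounds (proof in Appendix B.3).*

- ***Sparsifiers.*** *STRATA-S needs*
$$O\Big(\frac{\sigma^2\Delta_x}{n\epsilon^2}+w_2\sqrt{\frac{L\Delta_x}{\epsilon}}+T_0\Big).$$
- ***Contractive or unbiased compressors.*** *STRATA-C needs*
$$O\Big(\frac{\sigma^2\Delta_x}{n\epsilon^2}+\ell\Lambda_2\sqrt{\frac{L\Delta_x}{\epsilon}}+T_0\Big).$$

**Remark 1 (Tightness).** Consider the parameter ranges of Section 3, and set aside $T_0$, which does not depend on $\epsilon$. For sparsifiers, Theorems 3 and 4 match Theorem 1 and (2) term by term. For contractive compressors with $\sigma=0$, they match Theorem 2. In the remaining convex cases, (1) bounds the gap by $O(\ell\sqrt{\ln n})$.

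### 5.3 Non-Convex Scenario

**Theorem 5.** *Let $\epsilon\le L\Delta_f$. With contractive or unbiased compressors, STRATA-N reaches accuracy $\epsilon$ within*

$$O\Big(\frac{\sigma^2L\Delta_f}{n\epsilon^2}+\ell\Lambda_1\frac{L\Delta_f}{\epsilon}+T_0\Big)$$

*rounds (proof in Appendix B.2).*

**Remark 2 (Size of the gain).** If $\tau_1=n$ and all other levels equal $1$, then $\Lambda_1\le\sqrt2$, whereas [1] pays a factor $n$. If $\tau_i=n/i$, then $\Lambda_1=\Theta(\sqrt{\ln n})$, whereas the mean level is $\Theta(\ln n)$. If the profile takes $k$ distinct values, then $\Lambda_p\le\sqrt k\,w_p$. So for boundedly many device types and $\sigma=0$, all our bounds match apart from $T_0$.

**Remark 3 (Constant profiles).** He et al. ask whether the factor $\ln(1/\epsilon)$ can be removed from their generally-convex and non-convex bounds for contractive compressors. Theorems 4 and 5 contain no such factor.

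## 6 Conclusion

The cost of compression is governed by a norm of the profile of compression levels. For convex problems we have identified this norm in two cases: sparsifiers with zero-respecting algorithms, and contractive compressors with linear-span algorithms and exact gradients. The two norms differ.

Some logarithmic gaps remain. We do not determine the non-convex multiplier between $w_1$ and $\Lambda_1$. The convex multiplier is undetermined between $w_2$ and $\Lambda_2$ for general unbiased compressors, and for contractive compressors with algorithms outside the linear-span class. We also do not show that $\ell$ or the logarithm in $T_0$ is necessary.

## Appendix A. Lower Bounds

All oracles in this appendix are exact. We fix an algorithm that reaches accuracy $\epsilon$ in $T$ rounds on every instance. Let $\mathcal E_N$ be the span of the first $N$ coordinate vectors, and let $\pi_N$ be the orthogonal projection onto it.

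### A.1 Chains with a Common Minimizer

Let $\kappa\ge2$. Choose $P\ge1$ disjoint pairs of workers and positive integers $k_1,\dots,k_P$. Let $d$ be a common multiple of the numbers $2k_p$. Define $\theta>0$ by

$$\sum_{p=1}^P\big(2\cosh(\theta k_p)-2\big)=\frac{4n}\kappa. \tag{7}$$

Let $u\in\mathbb R^d$ have positive entries $u_t\propto e^{-\theta t}$, with $\|u\|^2=\Delta_x$.

For $k\in\{k_1,\dots,k_P\}$, divide the coordinates into $J=d/k$ consecutive groups of size $k$. Let $b_j$ be the restriction of $u$ to group $j$, scaled to unit length. With $s_j(x)=\langle b_j,x\rangle$ and $q=e^{-\theta k}$, put

$$
\Phi_k(x)=\frac12\sum_{j=1}^{J-1}\big(s_j(x)-s_{j+1}(x)\big)^2+\frac{1-q}2s_J(x)^2-(q^{-1}-1)\,s_1(u)\,s_1(x).
$$

Let $\Phi_k^{\rm o}$ consist of the terms of the sum with odd $j$, and let $\Phi_k^{\rm e}=\Phi_k-\Phi_k^{\rm o}$. The two workers of pair $p$ hold

$$\frac\mu2\|x\|^2+\frac L4\Phi^{\rm e}_{k_p}(x)\qquad\text{and}\qquad\frac\mu2\|x\|^2+\frac L4\Phi^{\rm o}_{k_p}(x).$$

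Unpaired workers hold $\frac\mu2\|x\|^2$.

The *links* of $\Phi_k^{\rm o}$ are the vectors $b_1-b_2,\ b_3-b_4,\dots,b_{J-1}-b_J$. The links of $\Phi_k^{\rm e}$ are $b_1,\ b_2-b_3,\dots,b_{J-2}-b_{J-1},\ b_J$. In each case, the supports of the links are intervals that partition the coordinates.

**Lemma 2.** *This instance is admissible, and its minimizer is $u$. Moreover,*

$$\theta\le2\sqrt{\frac{n}{\kappa\sum_pk_p^2}},\qquad\text{and}\qquad f(x)-f^\star\ge\frac{\mu\Delta_x}4e^{-2\theta N}\quad\text{if }x\in\mathcal E_N,\ 2N\le d.$$

*Proof.* A worker's links are orthogonal and have squared norm at most $2$. So each part of $\Phi_k$ is convex and $2$-smooth. Each $f_i$ is therefore $\mu$-strongly convex, with smoothness constant at most $\mu+L/2\le L$.

We have $u=\sum_js_j(u)b_j$ and $s_{j+1}(u)=q\,s_j(u)$. At $u$, the derivative of $\Phi_k$ with respect to $s_j$ is $(2-q-q^{-1})s_j(u)$. This holds for all $j$, including $j=1$ and $j=J$. Hence

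$$\nabla\Phi_k(u)=-\big(2\cosh(\theta k)-2\big)u,$$

and (7) gives $\nabla f(u)=0$.

Equation (7) also gives $q^{-1}-1\le4n/\kappa+1$, so $\|\nabla f_i(0)\|\le n\Gamma$. The bound on $\theta$ follows from $2\cosh y-2\ge y^2$. Finally, for $x\in\mathcal E_N$,

$$\|x-u\|^2\ge\sum_{t>N}u_t^2=e^{-2\theta N}\sum_{t\le d-N}u_t^2\ge\tfrac12e^{-2\theta N}\Delta_x .$$

Strong convexity completes the proof. ∎

### A.2 Proof of Theorem 1

The *loss compressor of level $\tau$* uses one coin $\chi\in\{0,1\}$ per round, with $\mathbb P(\chi=1)=1/\tau$. All workers using it share the coin. It outputs $\tau\chi v$ for the classes $\mathcal S$ and $\mathcal U$, and $\chi v$ for $\mathcal C$. It is admissible for every worker with $\tau_i\ge\tau$. Workers not assigned this compressor use the identity.

#### Strongly-Convex Case

Fix $j\le n$ and put $P=\max\{1,\lfloor j/2\rfloor\}\ge j/3$. Use Lemma 2 with all $k_p=1$ and $d\ge4T$. Workers $1,\dots,P$ hold the even parts and use the loss compressor of level $\tau_j$. Workers $P+1,\dots,2P$ hold the odd parts.

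For each integer $K\ge0$, the gradients of the first $P$ workers map $\mathcal E_{2K+1}$ into itself. All other gradients map $\mathcal E_{2K}$ into itself. By induction over rounds, after $K$ successful coins the histories of the first $P$ workers lie in $\mathcal E_{2K+1}$, and all other histories lie in $\mathcal E_{2K}$.

The final count $K$ has mean $T/\tau_j$. Lemma 2 and Jensen's inequality give

$$\epsilon\ge\frac{\mu\Delta_x}4e^{-4\theta T/\tau_j},\qquad\theta\le2\sqrt{\frac{3n}{\kappa j}}.$$

Since $\epsilon\le\mu\Delta_x/16$, we have $\ln\frac{\mu\Delta_x}{4\epsilon}\ge\frac12\ln\frac{\mu\Delta_x}{\epsilon}$. Maximizing over $j$ yields $T=\Omega\big(w_2\sqrt\kappa\ln(\mu\Delta_x/\epsilon)\big)$.

If $\tau_1<2$, this also covers the term with $\tau_1$, because $w_2\ge1$. Otherwise take $d=1$, let $f_1=\frac\mu2x^2-n\mu\sqrt{\Delta_x}\,x$, and let $f_i=\frac\mu2x^2$ for $i>1$. Worker $1$ uses the loss compressor of level $\tau_1$. If all coins fail, the output is $0$. Hence

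$$\epsilon\ge\frac{\mu\Delta_x}2(1-1/\tau_1)^T\ge\frac{\mu\Delta_x}2e^{-2T/\tau_1},$$

so $T=\Omega\big(\tau_1\ln(\mu\Delta_x/\epsilon)\big)$.

#### Generally-Convex Case

Apply the strongly-convex case with $\mu=16\epsilon/\Delta_x\le L/2$. The resulting instances are convex.

#### Non-Convex Case

We use the function of [22],

$$
H(x)=-\psi(1)\varphi(x_1)+\sum_{t=1}^{d-1}\big[\psi(-x_t)\varphi(-x_{t+1})-\psi(x_t)\varphi(x_{t+1})\big].
$$

Here $\psi(y)=\exp(1-(2y-1)^{-2})$ for $y>1/2$, $\psi(y)=0$ otherwise, and $\varphi(y)=\sqrt e\int_{-\infty}^ye^{-s^2/2}ds$. Both functions are bounded, as are their first two derivatives. By [23, Lemma 2], $H(0)-\inf H\le12d$, and $\|\nabla H(x)\|\ge1$ whenever $x_d=0$.

Let $H^{\rm o}$ consist of the terms of the sum with odd $t$, and let $H^{\rm e}=H-H^{\rm o}$. Each is a sum of functions of disjoint sets of at most two coordinates. So both are $L_1$-smooth for a universal $L_1\ge1$.

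Take $j$, $P$ and the compressors as above. The first $P$ workers hold $L\lambda^2H^{\rm e}(x/\lambda)/L_1$, the next $P$ hold $L\lambda^2H^{\rm o}(x/\lambda)/L_1$, and the others hold $0$. Put

$$L'=\frac{PL}{nL_1},\qquad d=\lfloor4T/\tau_j\rfloor+1,\qquad\lambda^2=\frac{\Delta_f}{12L'd}.$$

Then $f=L'\lambda^2H(\cdot/\lambda)$ has initial gap at most $\Delta_f$, and $\|\nabla f_i(0)\|\le\sqrt n\,\Gamma$.

Since $\psi$ vanishes near $0$, the support argument above applies, and the output lies in $\mathcal E_{2K}$. Markov's inequality gives $\mathbb P(2K<d)\ge1/2$. Therefore

$$\epsilon\ge\tfrac12(L'\lambda)^2=\frac{L'\Delta_f}{24d},\qquad\text{so}\qquad T+\frac{\tau_j}4\ge\frac{\tau_jL'\Delta_f}{96\epsilon}.$$

Next take $d=1$, $f_1=\frac L2x^2-n\sqrt{2L\Delta_f}\,x$, and $f_i=\frac L2x^2$ for $i>1$. Give worker $1$ the loss compressor of level $\tau_1$. Then $\epsilon\ge2L\Delta_f(1-T/\tau_1)$, so $T\ge\tau_1/2$. Combining the two bounds and maximizing over $j$ proves the claim. ∎

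### A.3 Proof of Theorem 2

As above, it suffices to treat the strongly-convex case. If $\tau_1^2\ge\frac12\sum_i\tau_i^2$, then $\Lambda_2\le\sqrt2\,w_2$ and Theorem 1 gives the result. Theorem 1 also suffices if $\tau_1\ge\Lambda_2\sqrt\kappa/8$. Assume that neither inequality holds.

**Step 1: the functions.** For $p\le\lfloor n/2\rfloor$, pair workers $2p-1$ and $2p$, and put $k_p=\lfloor\tau_{2p}\rfloor$. Use Lemma 2 with $d>32T$. We have

$$\sum_pk_p^2\ge\frac14\sum_p\tau_{2p}^2\ge\frac18\sum_{i\ge2}\tau_i^2\ge\frac{n\Lambda_2^2}{16}.$$

Hence $\theta\le8/(\Lambda_2\sqrt\kappa)$, and $\theta k_p\le\theta\tau_1\le1$. Each link of pair $p$ thus has at most $2k_p$ nonzero entries, whose squares differ by a factor of at most $e^2$.

**Step 2: the compressors.** Let $C_i(v)=\pi_Nv$, where $N$ is the least integer with $\|\pi_Nv\|^2\ge\|v\|^2/\tau_i$. This deterministic compressor is contractive with level $\tau_i$.

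**Step 3: progress.** For a paired worker $i$ and $N<d$, let $\mathcal W_i(N)$ be spanned by $\mathcal E_N$ and the link of worker $i$ whose support contains coordinate $N+1$. For an unpaired worker, let $\mathcal W_i(N)=\mathcal E_N$. These spaces increase with $N$.

The gradient $\nabla f_i$ maps $\mathcal W_i(N)$ into itself. Indeed, $\nabla f_i(x)$ is $\mu x$ plus a combination of links. Earlier links lie in $\mathcal E_N$. Later links have coefficient zero, because $x$ vanishes on their supports.

The compressor $C_i$ maps $\mathcal W_i(N)$ into $\mathcal E_{N+16}$. This is clear for an unpaired worker. For a worker in pair $p$ and $v\in\mathcal W_i(N)$, the tail $v-\pi_Nv$ is a multiple of the tail of one link. Its first $16$ entries either exhaust it or carry at least a fraction

$$\frac{16}{2k_pe^2}\ge\frac1{k_p}\ge\frac1{\tau_i}$$

of its squared norm. Hence $\|\pi_{N+16}v\|^2\ge\|v\|^2/\tau_i$, as required.

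By induction, after $t$ rounds of a linear-span algorithm, the server's history lies in $\mathcal E_{16t}$ and worker $i$'s history lies in $\mathcal W_i(16t)$.

**Step 4: the error.** Lemma 2 gives $\epsilon\ge\frac{\mu\Delta_x}4e^{-32\theta T}$. Therefore

$$T\ge\frac{\Lambda_2\sqrt\kappa}{256}\ln\frac{\mu\Delta_x}{4\epsilon}.\qquad∎$$

## Appendix B. Upper Bounds

Errors of distinct oracle calls are uncorrelated, because each has mean zero given all preceding randomness. We use this throughout.

### B.1 Useful Lemmas

**Proof of Lemma 1.** The identity follows from $\alpha_b(p_b-\hat p_b)=v_b-e_{b-1}-c_b$. We have $v_1=\alpha_1(p_1-p_0)$. For $b\ge2$, the identity gives

$$v_b=\alpha_b(p_b-p_{b-1})+\frac{\alpha_b}{\alpha_{b-1}}(e_{b-1}-e_{b-2})+e_{b-1}.$$

By (3) and the triangle inequality,

$$\mathsf N(e_b)\le\rho\,\mathsf N(v_b)\le\rho\,\mathsf N\big(\alpha_b(p_b-p_{b-1})\big)+7\rho\,\mathsf N(e_b).$$

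Since $7\rho\le1/2$, the bound follows. ∎

**Lemma 3.** *Let $g$ be convex and $L$-smooth. Let $A\ge0$, $\alpha>0$, $A'=A+\alpha$ and $x'=(Ax+\alpha z)/A'$. Then, for all $y$ and $u$,*

$$
\begin{aligned}
A'\big(g(x')-g(u)\big)\le{}&A\big(g(x)-g(u)\big)+\alpha\langle\nabla g(y),z-u\rangle\\
&+\frac{LA'}2\|x'-y\|^2-\frac A{2L}\|\nabla g(x)-\nabla g(y)\|^2.
\end{aligned}
$$

*Proof.* Let $l$ be the tangent plane of $g$ at $y$. Smoothness gives $A'g(x')\le A\,l(x)+\alpha\,l(z)+\frac{LA'}2\|x'-y\|^2$. Convexity gives $l(z)\le g(u)+\langle\nabla g(y),z-u\rangle$. It remains to apply the standard inequality

$$g(x)\ge g(y)+\langle\nabla g(y),x-y\rangle+\frac1{2L}\|\nabla g(x)-\nabla g(y)\|^2. \tag{8}$$

This proves the lemma. ∎

### B.2 Non-Convex Case: Proof of Theorem 5

Put $V=\mathsf N(x_{t+1}-x_t)$.

**Step 1: one worker.** Fix $i\in I_m$ and suppress its index. Let $g_t=\nabla f_i(x_t)$, with $x_t=0$ for $t\le0$. Let $\bar g_b$ be the mean of $g_t$ over block $b$. Put $d_b=\bar g_b-\bar g_{b-1}$ and $\xi_b=s_b-\bar g_b$. Then $\|\xi_b\|_{\mathbb E}\le\sigma/\sqrt m$ for all $b$.

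The vector $d_b$ is the block mean of $g_t-g_{t-m}$. Hence

$$\sqrt m\,\mathsf N(d_b)\le L\,\mathsf N(x_t-x_{t-m})\le LmV.$$

Let $U_b=d_b+2d_{b-1}+e_b$, so that $U_0=0$. We have

$$\bar g_b-3\bar g_{b-2}+2\bar g_{b-3}=d_b+d_{b-1}-2d_{b-2}.$$

For $t$ in block $b$, Lemma 1 therefore gives

$$g_t-\hat p_b=\underbrace{(g_t-\bar g_b)+(U_b-U_{b-1})}_{\phi_{i,t}}-(3\xi_{b-2}-2\xi_{b-3}). \tag{9}$$

Next, $p_1-p_0=\tilde g-h$. For $b\ge2$,

$$p_b-p_{b-1}=3(s_{b-2}-s_{b-3})-2(s_{b-3}-s_{b-4}).$$

Using (4) and $s_b-s_{b-1}=d_b+\xi_b-\xi_{b-1}$, we obtain

$$\sqrt m\,\mathsf N(p_b-p_{b-1})\le\sqrt m\,\Gamma+5LmV+11\sigma\sqrt{T/m}.$$

By Lemma 1,

$$\sqrt m\,\mathsf N(U_b)\le\vartheta_m:=3.5\,LmV+0.1\sqrt m\,\Gamma+1.1\,\sigma\sqrt{\frac T{nm}}.$$

**Step 2: almost orthogonality.** Write $m=2^k$ and $m_*=2^J$. Let $P_j$ replace a sequence indexed by $t$ by its means over the blocks of length $2^j$. Put $\Pi_j=P_j-P_{j+1}$ for $0\le j<J$, and $\Pi_J=P_J$. These Haar projections are mutually orthogonal and sum to the identity.

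If $j<k$, then $\Pi_j$ annihilates sequences that are constant on blocks of length $m$. Hence

$$\mathsf N(\Pi_j\phi_i)=\mathsf N(\Pi_jg)\le\mathsf N(g-P_{j+1}g)\le2^{j+1}LV.$$

If $j\ge k$, then $P_j$ annihilates $g_t-\bar g_b$. On a block of length $2^j$, the differences $U_b-U_{b-1}$ telescope. Their mean is $2^{k-j}$ times the difference of the two end values of $U$. Hence

$$\mathsf N(\Pi_j\phi_i)^2\le\mathsf N(P_j\phi_i)^2\le2^j\,4^{k-j}\cdot4\,\mathsf N(U_b)^2\le4\cdot2^{k-j}\vartheta_m^2.$$

In both cases, $\mathsf N(\Pi_j\phi_i)\le2\cdot2^{-|j-k|/2}\vartheta_m$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, Young's convolution inequality gives

$$
\mathsf N\Big(\frac1n\sum_i\phi_i\Big)^2\le\sum_j\Big(\sum_k2\cdot2^{-|j-k|/2}\,\frac{n_{2^k}}n\vartheta_{2^k}\Big)^2\le144\sum_m\Big(\frac{n_m}n\vartheta_m\Big)^2. \tag{10}
$$

**Step 3: the total error.** Every block length is at least $m_0$, and

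$$\sum_m\Big(\frac{n_mm}n\Big)^2\le\frac1{n^2}\sum_{i,j}\min\{m_i,m_j\}^2\le4\big(144\ell^2\Lambda_1^2+m_0^2\big)\le9m_0^2.$$

After averaging over workers, the last term of (9) has $\mathsf N$-norm at most

$$\frac{5\sigma\sqrt T}n\sum_m\sqrt{\frac{n_m}m}\le5\sigma\sqrt{\frac{2T}{nm_0}}.$$

Here we used Cauchy–Schwarz and $\sum_m1/m\le2/m_0$. Together with (9) and (10), these estimates give

$$\mathsf N\big(G_t-\nabla f(x_t)\big)\le126Lm_0V+3.6\sqrt{m_0L\Delta_f}+21\sigma\sqrt{\frac T{nm_0}}. \tag{11}$$

**Step 4: descent.** By smoothness,

$$f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x_{t+1}-x_t\|^2+\frac\eta2\|G_t-\nabla f(x_t)\|^2.$$

Sum over $t$, take expectations and insert (11). The terms with $V^2$ can be dropped, since $\eta^{-2}-L/\eta\ge3(126Lm_0)^2$. This leaves

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{539\,m_0L\Delta_f}T+\frac{1323\,\sigma^2}{nm_0}.$$

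The right side is at most $\epsilon$ once $T\ge1100\,m_0L\Delta_f/\epsilon$. The warm-up, block $0$ and the rounding of $T$ add $O(m_*+T_0)=O(m_0+T_0)$ rounds. The definition of $m_0$ now gives the theorem. ∎

### B.3 Generally-Convex Case: Proof of Theorem 4

#### Sparsifiers

Let $\bar C_i$ be the average of the $r$ compressor calls of worker $i$ in one step. It is a random diagonal matrix with mean $I$. The definition of $w_2$ gives

$$m_i\le2\sqrt{n/i},\qquad\frac1n\sum_im_i\le4. \tag{12}$$

**Lemma 4.** *For vectors $v_i$ fixed before the masks are drawn,*

$$\mathbb E\Big\|\frac1n\sum_i(\bar C_i-I)v_i\Big\|^2\le\frac{32}n\sum_i\frac{\|v_i\|^2}{m_i}.$$

*Proof.* Workers $i$ and $j$ both keep a given coordinate with probability at most $\min\{p_i,p_j\}$. The covariance of their scaled mask entries is therefore at most $\min\{\tau_i,\tau_j\}$ in absolute value. Averaging $r$ independent rounds gives

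$$\mathbb E\langle(\bar C_i-I)v_i,(\bar C_j-I)v_j\rangle\le\min\{m_i,m_j\}\|v_i\|\|v_j\|.$$

Put $\nu_i=\|v_i\|/\sqrt{m_i}$ and $K_{ij}=\max\{i,j\}^{-1/2}(ij)^{-1/4}$. By (12), the quantity to be bounded is at most $\frac4n\sum_{i,j}K_{ij}\nu_i\nu_j$. Moreover,

$$\sum_jK_{ij}\,j^{-1/2}=i^{-3/4}\sum_{j\le i}j^{-3/4}+i^{-1/4}\sum_{j>i}j^{-5/4}\le8\,i^{-1/2}.$$

By Schur's test, $K$ has operator norm at most $8$. ∎

**The shifts.** Put $\lambda_i=1/(1+m_i)$. Since $\mathbb E\|\bar C_iv\|^2\le(1+m_i)\|v\|^2$, expanding the square gives the inequality of [4]: for fixed $h,g,c$,

$$\mathbb E\|h+\lambda_i\bar C_i(g-h)-c\|^2\le(1-\lambda_i)\|h-c\|^2+\lambda_i\|g-c\|^2. \tag{13}$$

Write $\tilde g_{i,t}=g_{i,t}+\xi_{i,t}$, where $g_{i,t}=\nabla f_i(y_{i,t})$. The shifts start at zero before the first warm-up, and their update is linear. So $h_i=h_i^{\rm g}+h_i^\xi$, where the two parts follow the same update with inputs $g_{i,t}$ and $\xi_{i,t}$. By (13), $\mathbb E\|h_i^\xi\|^2\le\sigma^2/r$ at all times.

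We have $(1-\lambda_i)^{m_i}\le1/2$ and $rm_*\le4\tau_1$. By (13), $O(\tau_1)$ rounds of warm-up therefore halve $\mathbb E\|h_i^{\rm g}-\nabla f_i(x_0)\|^2$ for every $i$.

**Proposition 1.** *Suppose that initially $\frac1n\sum_i\mathbb E\|h_i^{\rm g}-\nabla f_i(x_0)\|^2\le LF$. Then STRATA-S reaches accuracy $\epsilon$ within*

$$O\Big(\frac{\sigma^2R^2}{n\epsilon^2}+w_2\sqrt{\frac{LR^2}\epsilon}+\tau_1\ln\frac{eF}\epsilon\Big)$$

*rounds.*

*Proof.* **Step 1: one worker.** Fix $i$, and put $m=m_i$ and $\phi_b=\nabla f_i(x_{bm})$. Define

$$q_b=\frac1m\sum_{t\in\text{block }b}\mathbb E\big[\|g_{i,t}-\phi_{b-1}\|^2+\|g_{i,t}-\phi_b\|^2\big],\qquad Q_i=\sum_bA_{(b-1)m}\,q_b.$$

For $t$ in block $b$, let

$$x_{i,t}=y_{i,t}+\frac{ma_t}{A_{bm}}(z_t-z_{t-1}).$$

Since $a_t$ is constant on the block, the mean of these points is $x_{bm}$. Averaging (8), with tangent point $x_{bm}$, gives

$$
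\begin{aligned}
f_i(x_{bm})&\le\frac1m\sum_t\Big[f_i(x_{i,t})-\frac1{2L}\|\nabla f_i(x_{i,t})-\phi_b\|^2\Big]\\
&\le\frac1m\sum_t\Big[f_i(x_{i,t})-\frac1{4L}\|g_{i,t}-\phi_b\|^2+\frac L2\|x_{i,t}-y_{i,t}\|^2\Big].
\end{aligned}
$$

Bound each $f_i(x_{i,t})$ by Lemma 3, with $A=A_{(b-1)m}$, $\alpha=ma_t$, $x=x_{(b-1)m}$, $z=z_t$ and $y=y_{i,t}$. By (5), $La_t^2\le2^{-16}A_{(b-1)m}$. Summing over blocks yields

$$
\begin{aligned}
A_T\,\mathbb E[f_i(x_T)-f_i(x^\star)]\le{}&A_0\,\mathbb E[f_i(x_0)-f_i(x^\star)]+\sum_ta_t\,\mathbb E\langle g_{i,t},z_t-x^\star\rangle\\
&+2^{-16}m_i\,\mathsf N(z_t-z_{t-1})^2-\frac{Q_i}{4L}.
\end{aligned} \tag{14}
$$

**Step 2: the shift error.** Let $h^{\rm g}_{i,t}$ be the value of $h_i^{\rm g}$ at the start of step $t$. Put $H_{i,b}=\mathbb E\|h^{\rm g}_{i,bm+1}-\phi_b\|^2$.

Apply (13) with $c=\phi_{b-1}$. During block $b$, the mean squared distance from $h_i^{\rm g}$ to $\phi_{b-1}$ is at most $H_{i,b-1}+q_b$. At the end of the block, it is at most $\frac12H_{i,b-1}+q_b$. Also $\mathbb E\|\phi_b-\phi_{b-1}\|^2\le2q_b$. Hence

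$$H_{i,b}\le\tfrac54\big(\tfrac12H_{i,b-1}+q_b\big)+10q_b.$$

By (5), $A_{bm}\le\frac65A_{(b-1)m}$. Therefore

$$A_{bm}H_{i,b}\le A_{(b-1)m}\big(\tfrac34H_{i,b-1}+13.5\,q_b\big).$$

Summing gives $\sum_bA_{(b-1)m}H_{i,b-1}\le4A_0H_{i,0}+54Q_i$. The block mean of $\mathbb E\|g_{i,t}-h^{\rm g}_{i,t}\|^2$ is at most $2H_{i,b-1}+4q_b$. It follows that

$$\sum_t\frac{a_t^2}{m_i}\,\mathbb E\|g_{i,t}-h^{\rm g}_{i,t}\|^2\le\frac{8A_0H_{i,0}+112Q_i}{2^{16}L}. \tag{15}$$

**Step 3: the variance.** The error $\varepsilon_t=G_t-\frac1n\sum_ig_{i,t}$ has mean zero given the past. It equals

$$\frac1n\sum_i\xi_{i,t}+\frac1n\sum_i(\bar C_i-I)(\xi_{i,t}-h_{i,t}^\xi)+\frac1n\sum_i(\bar C_i-I)(g_{i,t}-h^{\rm g}_{i,t}).$$

The first term has second moment at most $\sigma^2/(nr)$.

For the second term, condition on the masks of all rounds, which are independent of the oracle randomness. Summand $i$ is then a fixed linear function of worker $i$'s oracle errors, so the summands are uncorrelated. By (12), this term has second moment at most

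$$\frac1{n^2}\sum_im_i\cdot\frac{4\sigma^2}r\le\frac{16\sigma^2}{nr}.$$

Lemma 4 bounds the third term. Altogether,

$$\mathbb E\|\varepsilon_t\|^2\le\frac{51\sigma^2}{nr}+\frac{96}n\sum_i\frac{\mathbb E\|g_{i,t}-h^{\rm g}_{i,t}\|^2}{m_i}. \tag{16}$$

**Step 4: summation.** The update of $z_t$ gives

$$2a_t\langle G_t,z_t-x^\star\rangle=\|z_{t-1}-x^\star\|^2-\|z_t-x^\star\|^2-\|z_t-z_{t-1}\|^2.$$

Since $\varepsilon_t$ has conditional mean zero,

$$-a_t\mathbb E\langle\varepsilon_t,z_t-x^\star\rangle\le a_t^2\,\mathbb E\|\varepsilon_t\|^2+\tfrac14\mathbb E\|z_t-z_{t-1}\|^2.$$

Average (14) over $i$ and insert these two relations. By (12), the terms with $\|z_t-z_{t-1}\|^2$ can be dropped. Thus

$$A_T\,\mathbb E[f(x_T)-f^\star]\le A_0F+\frac{R^2}2+\sum_ta_t^2\,\mathbb E\|\varepsilon_t\|^2-\frac1{4Ln}\sum_iQ_i.$$

Now insert (15) and (16). The terms with $Q_i$ can be dropped, because $96\cdot112/2^{16}<1/4$. The terms with $H_{i,0}$ total at most $A_0F/2=R^2/2$. By (5), the noise terms total at most $\epsilon A_T/2$. Hence

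$$\mathbb Ef(x_T)-f^\star\le\frac{2R^2}{A_T}+\frac\epsilon2\le\epsilon.$$

**Step 5: the number of rounds.** Depending on which entry attains the minimum in (5), an epoch does one of the following:

- it multiplies $A$ by $6/5$;
- it increases $\sqrt A$ by at least $m_*/(768\sqrt L)$;
- it increases $A$ by $m_*nr\epsilon/(102\sigma^2)$.

Before the last epoch, $A<4R^2/\epsilon$. Therefore

$$T=O\Big(m_*\ln\frac{eF}\epsilon+\sqrt{\frac{LR^2}\epsilon}+\frac{\sigma^2R^2}{nr\epsilon^2}\Big).$$

Each step takes $2r\le4w_2$ rounds, and $rm_*\le4\tau_1$. ∎

For Theorem 4, take $x_0=0$, $R^2=\Delta_x$ and $F=L\Delta_x$. A warm-up of $O(T_0)$ rounds ensures the hypothesis of Proposition 1. Since $\tau_1\le\sqrt n\,w_2$, every $y\ge1$ satisfies

$$\tau_1\ln y\le\tau_1\ln n+2\tau_1\sqrt{y/n}\le T_0+2w_2\sqrt y. \tag{17}$$

This absorbs the logarithmic term and proves the first part of the theorem.

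#### Contractive or Unbiased Compressors

Put $M^2=\frac1n\sum_im_i^2$, where the $m_i$ are those of Section 4.3. Then $M\le34\ell\Lambda_2\le3\min_im_i$. By Cauchy–Schwarz,

$$\sum_m\sqrt{n_m}\le\sqrt n\,M\Big(\sum_mm^{-2}\Big)^{1/2}\le4\sqrt n. \tag{18}$$

**Proposition 2.** *Suppose that $\|x_0-x^\star\|_{\mathbb E}\le R$, and that $\|h_i-\nabla f_i(x_0)\|_{\mathbb E}\le LR+2\sigma/\sqrt{m_i}$ for all $i$. Then STRATA-C satisfies*

$$\mathbb Ef(x_T)-f^\star\le\frac{21LM^2R^2}{T^2}+\frac{20\sigma R}{\sqrt{nT}}.$$

*Proof.* We suppress the index $m$ when it is fixed. Put $B=T/m$, $X_b=x_{bm}$ and $D_b=Z_b-Z_{b-1}$, with $Z_{-1}=Z_0$. Define

$$W_m^2=\mathsf N(D_b)^2+\mathbb E\|Z_B-x^\star\|^2.$$

**Step 1: the server.** The optimality condition of (6) is

$$G_t=\sum_m\frac{\beta_m}{\alpha_{m,\lceil t/m\rceil}}\big(Z_{m,\lceil t/m\rceil-1}-z_t\big).$$

The map $z\mapsto\langle Z_{b-1}-z,z-x^\star\rangle$ is concave. Jensen's inequality on each block gives

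$$
\begin{aligned}
\sum_t(2t-1)\,\mathbb E\langle G_t,z_t-x^\star\rangle&\le\sum_m\beta_m\sum_b\mathbb E\langle Z_{b-1}-Z_b,Z_b-x^\star\rangle\\
&\le\sum_m\frac{\beta_m}2(R^2-W_m^2).
\end{aligned} \tag{19}
$$

By the definition of $G_t$, the left side equals $\frac1n\sum_m\sum_{i\in I_m}\sum_b\alpha_b\,\mathbb E\langle\hat p_{i,b},Z_b-x^\star\rangle$.

**Step 2: one worker.** We have $b^2X_b=(b-1)^2X_{b-1}+(2b-1)Z_b$. Consequently,

$$b^2(X_b-Y_b)=4(b-1)D_{b-1}+(2b-1)D_b,\qquad\text{so}\qquad\mathsf N\big(b(X_b-Y_b)\big)\le6W_m.$$

For $i\in I_m$, put $S_i=\mathsf N\big((b-1)(\nabla f_i(X_{b-1})-\nabla f_i(Y_b))\big)$. Apply Lemma 3 with $A=m^2(b-1)^2$, $\alpha=\alpha_b$, $x=X_{b-1}$, $z=Z_b$ and $y=Y_b$. Summing over $b$ gives

$$T^2\,\mathbb E[f_i(x_T)-f_i(x^\star)]\le\sum_b\alpha_b\,\mathbb E\langle\nabla f_i(Y_b),Z_b-x^\star\rangle+18Lm^2W_m^2-\frac{m^2S_i^2}{2L}. \tag{20}$$

Let $\xi_{i,b}=p_{i,b}-\nabla f_i(Y_b)$. Its variance is at most $2\sigma^2/m$, so $\mathsf N(\alpha_b\xi_{i,b})\le2\sigma T^{3/2}$. By Lemma 1,

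$$\alpha_b\nabla f_i(Y_b)=\alpha_b\hat p_{i,b}+(e_{i,b}-e_{i,b-1})-\alpha_b\xi_{i,b}.$$

Step 1 handles the first term. We now bound the other two.

**Step 3: compression errors.** Summation by parts and Cauchy–Schwarz give

$$\sum_b\mathbb E\langle e_{i,b}-e_{i,b-1},Z_b-x^\star\rangle=\mathbb E\langle e_{i,B},Z_B-x^\star\rangle-\sum_{b<B}\mathbb E\langle e_{i,b},D_{b+1}\rangle\le\mathsf N(e_{i,b})\,W_m.$$

For $b\ge2$, we have $\alpha_b\le3m^2(b-1)$ and

$$p_{i,b}-p_{i,b-1}=[\nabla f_i(Y_b)-\nabla f_i(X_{b-1})]+[\nabla f_i(X_{b-1})-\nabla f_i(Y_{b-1})]+\xi_{i,b}-\xi_{i,b-1}.$$

For $b=1$, we use the hypothesis on $h_i$ and $m\le T$. Together these give

$$\mathsf N\big(\alpha_b(p_{i,b}-p_{i,b-1})\big)\le m^2(LR+3S_i+18LW_m)+10\sigma T^{3/2}.$$

Lemma 1 and Young's inequality then yield

$$\mathsf N(e_{i,b})\,W_m\le m^2\Big(LR^2+\frac{S_i^2}{2L}+2LW_m^2\Big)+\frac{\sigma T^{3/2}}{\sqrt n}W_m. \tag{21}$$

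**Step 4: sampling errors.** Let $\bar\xi_b=\frac1n\sum_{i\in I_m}\xi_{i,b}$. Then $\mathsf N(\alpha_b\bar\xi_b)\le2\sigma T^{3/2}\sqrt{n_m}/n$. The point $Z_{b-2}$ is determined before these samples are drawn. Hence

$$-\sum_b\alpha_b\,\mathbb E\langle\bar\xi_b,Z_b-x^\star\rangle=-\sum_b\alpha_b\,\mathbb E\langle\bar\xi_b,D_b+D_{b-1}\rangle\le\frac{4\sigma T^{3/2}\sqrt{n_m}}nW_m. \tag{22}$$

**Step 5: summation.** Average (20) over $i$, and insert (19), (21) and (22). The terms with $S_i$ cancel. Since $n_m/\sqrt n\le\sqrt{n_m}$, we obtain

$$
\begin{aligned}
T^2\,\mathbb E[f(x_T)-f^\star]&\le\sum_m\Big[\frac{\beta_m}2(R^2-W_m^2)+\frac{Ln_mm^2}n(R^2+20W_m^2)+\gamma_mRW_m\Big]\\
&\le21LM^2R^2+R^2\sum_m\gamma_m.
\end{aligned}
$$

By (18), $\sum_m\gamma_m\le20\sigma T^{3/2}/(R\sqrt n)$. ∎

For Theorem 4, take $x_0=0$ and $R=\sqrt{\Delta_x}$. Inequality (4) ensures the hypothesis of Proposition 2. The warm-up, block $0$ and the rounding of $T$ cost $O(\ell\tau_1+T_0)=O(T_0)$ rounds. This proves the second part of the theorem. ∎

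### B.4 Strongly-Convex Case: Proof of Theorem 3

Stage $s$ starts from the output $x^{[s]}$ of the previous stage, with $x^{[0]}=0$. Before stage $s\ge1$, we restore the shifts with which stage $s-1$ began, and refresh them at $x^{[s]}$. Propositions 1 and 2 both allow random starting points and shifts.

#### Sparsifiers

Put $F_0=L\Delta_x$ and $R_0^2=\Delta_x$. For $s\ge1$, put $F_s=2^{1-s}\mu\Delta_x$ and $R_s^2=2F_s/\mu$. Stage $s$ runs STRATA-S with bounds $F_s,R_s$ and target $F_{s+1}$. Strong convexity justifies the choice of $R_s$.

Averaging (8) over $i$ gives

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2L\big(f(x)-f^\star\big).$$

By the triangle inequality, the restored shifts therefore satisfy

$$\frac1n\sum_i\mathbb E\|h_i^{\rm g}-\nabla f_i(x^{[s]})\|^2\le16LF_{s-1}.$$

A warm-up of $O(\tau_1\ln(16F_{s-1}/F_s))$ rounds restores the hypothesis of Proposition 1.

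By (17), stage $0$ and the first two warm-ups take

$$O\Big(T_0+w_2\sqrt\kappa+\frac{\sigma^2}{n\mu^2\Delta_x}\Big)$$

rounds. Each stage $s\ge1$, with the warm-up that follows it, takes $O\big(\tau_1+w_2\sqrt\kappa+\sigma^2/(n\mu F_s)\big)$ rounds. We stop once $F_{s+1}\le\epsilon$. There are $O(\ln(\mu\Delta_x/\epsilon))$ stages, and the noise terms sum geometrically to $O(\sigma^2/(\mu n\epsilon))$.

#### Contractive or Unbiased Compressors

Put $R_s=2^{-s}\sqrt{\Delta_x}$. By Proposition 2, a horizon

$$T^{[s]}=O\Big(m_*+M\sqrt\kappa+\frac{\sigma^2}{n\mu^2R_s^2}\Big)$$

gives $\mathbb Ef(x^{[s+1]})-f^\star\le\mu R_s^2/8$. Strong convexity then gives $\|x^{[s+1]}-x^\star\|_{\mathbb E}\le R_{s+1}$.

It remains to check the hypothesis on the shifts for $s\ge1$. Since $\|x^{[s]}-x^{[s-1]}\|_{\mathbb E}\le3R_s$, the restored shift satisfies

$$\|h_i-\nabla f_i(x^{[s]})\|_{\mathbb E}\le5LR_s+\frac{2\sigma}{\sqrt{m_i}}.$$

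Worker $i$ averages $m_i$ samples at $x^{[s]}$ into $\tilde g_i$, and updates $h_i\leftarrow h_i+\mathrm{MSC}_i(\tilde g_i-h_i,\lceil6\tau_1\rceil)$. By (3), the error becomes at most

$$\frac\sigma{\sqrt{m_i}}+\frac1{20}\Big(5LR_s+\frac{3\sigma}{\sqrt{m_i}}\Big)\le LR_s+\frac{2\sigma}{\sqrt{m_i}},$$

as required. This refresh and block $0$ take $O(m_*)$ rounds.

We stop after the first stage with $\mu R_s^2/8\le\epsilon$. Summing the stage lengths, with $m_*=O(\ell\tau_1)$ and $M=O(\ell\Lambda_2)$, and adding the initial warm-up proves the theorem. ∎
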